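# Deciding Which Sum–Product Fuzzy Automata Can Be Stably Encoded Into Recursive Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fuzzy tree automata with max–min connectives can always be encoded in recursive neural networks that tolerate a fixed amount of noise. This fails for normalized sum–product connectives, that is, for probabilistic automata. Call such an automaton encodable if, for every ε > 0, some noise-tolerant network computes its acceptance degree within ε on all inputs. Equivalently, the acceptance degree is a uniform limit of outputs of deterministic finite automata. We give a necessary and sufficient condition for a string automaton to be encodable, and prove that deciding it is PSPACE-complete for rational grades. When the condition holds, a number of neurons polynomial in 1/ε suffices. For tree automata with rational grades, the condition is decidable in exponential time, and it characterizes encodability on every class of trees of bounded Strahler number. On the class of all trees, encodability is undecidable, even for automata with 22 states that satisfy the condition.**

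***Index Terms*—Decidability, fuzzy tree automata, knowledge representation, probabilistic automata, recursive neural networks, stability.**

## I. Introduction

Rules injected into a neural network are useful only if the network keeps obeying them on inputs of any size. Stable encodings with this property are known for finite automata [2], fuzzy string automata [3], and tree automata [4]. Gori and Petrosino [1] obtained them for nondeterministic fuzzy tree automata. Their method first makes the automaton deterministic, which is possible because the connectives max and min produce only finitely many degrees.

The high-order neurons of [1], however, compute sums of products. These are also the natural connectives when grades are to be tuned by gradient descent. With normalized grades, they turn a fuzzy automaton into a probabilistic one [5], [6], which usually has infinitely many acceptance degrees. We can then ask for a stable encoding of each prescribed accuracy. Two examples show that the answer depends on the rules.

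1) A two-state automaton can update a degree $x$ to $(a+x)/2$ on reading a bit $a$. The last $\log_2(1/\varepsilon)$ bits determine the degree within $\varepsilon$, so every accuracy is attainable.

2) A three-state automaton can give the string $(a^kb)^j$ the degree $(1-2^{-k})^j$. Arbitrarily small losses accumulate, and no stable network has error below $1/2$.

The transition graph alone does not separate the two situations, since instabilities can cancel. For instance, the average of any degree $f$ and its complement $1-f$ is constant. The purpose of this paper is to determine which rules can be stably encoded.

Since noise-tolerant networks are finite-state devices [7], [8], the question concerns uniform approximation by deterministic automata. Paz [9], [10] studied this notion for strings. He showed that quasi-definite automata are approximable and that some automata are not. Chadha, Sistla, and Viswanathan [11] proved approximability for hierarchical, polynomially ambiguous, and eventually weakly ergodic automata. They also proved that it is undecidable whether the strings above one *given* threshold can be separated by a regular language from those below another. Emptiness [10], approximation of the largest acceptance degree [12], and the value 1 problem [13] are undecidable too. Exact determinization, recently shown decidable for min-plus string automata [17], is a different question. To our knowledge, no effective characterization of approximability was known.

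We prove the following for normalized sum–product automata. The algorithmic statements assume rational grades.

1) A finite set of linear identities holds if and only if the automaton is encodable on each class of trees of bounded Strahler number. In that case polynomially many neurons in $1/\varepsilon$ suffice, with an exponent depending on the automaton and the class (Theorem 1).

2) The identities can be checked in exponential time. For strings they characterize encodability on all inputs, and the problem is PSPACE-complete (Theorem 2).

3) Encodability on all trees is undecidable, even when the identities hold (Theorem 3).

The closest technique is that of Fijalkow, Gimbert, Kelmendi, and Oualhadj [14], who decide the value 1 problem for *leaktight* string automata. We borrow their monoid of pairs of supports, their class-counting argument, and their use of Simon's factorizations [15], [16] to bound probabilities from below. What is new is the treatment of cancellations through the extreme points of an invariant polytope, the construction of approximating automata, and the converse. Invariant polytopes are a familiar tool for matrix products [18].

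Section II introduces the automata and their algebra. Section III relates stable networks to deterministic automata. Section IV contains the characterization and the algorithms, and Section V the undecidability result.

## II. Sum–Product Fuzzy Tree Automata

### A. Basic Background

*Definition 1:* A *sum–product automaton* over a finite ranked alphabet has states $1,\dots,n$ and a column $\beta\in[0,1]^n$ of final grades. For each symbol $a$ of rank $r$, it has grades $\mu_a(q_1,\dots,q_r,q)\ge0$ whose sum over $q$ is $1$.

Grades with sum less than $1$ can be completed by a sink state of final grade $0$. We regard $\mu_a$ as a multilinear map on row vectors. The state vector and the *acceptance degree* of a tree $t=a(t_1,\dots,t_r)$ are

$$x_t=\mu_a(x_{t_1},\dots,x_{t_r}),\qquad f(t)=x_t\beta .$$

A *string automaton* has one leaf symbol, and its other symbols have rank one.

A *context* $C$ is a tree in which one leaf is a hole. Its *side trees* are the subtrees hanging off the path from the hole to the root. It defines a stochastic matrix $M_C$ with $x_{C[t]}=x_tM_C$. We write $C^j$ for $j$ nested copies of $C$.

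The *Strahler number* of a leaf is $0$. That of an inner vertex is the largest number among its children, increased by one if at least two children attain it. Let $\mathcal T_k$ be the set of trees whose root has number at most $k$. All strings lie in $\mathcal T_0$. If $t$ and the side trees of $C$ lie in $\mathcal T_k$, then $C[t]\in\mathcal T_{k+1}$.

A deterministic frontier-to-root tree automaton (DFRTA) will carry an output value on each state.

*Definition 2:* The degree $f$ is *approximable* on a set $U$ of trees if, for every $\varepsilon>0$, some DFRTA has output within $\varepsilon$ of $f(t)$ for all $t\in U$.

We repeatedly use the fact that every self-map $g$ of a set with $d$ elements satisfies

$$g^{\,j}=g^{\,j+i\,d!}\qquad (j\ge d,\ i\ge0).\tag{1}$$

### B. The Polytope of Observable States

Let $L$ be the span of the vectors $x_t$, and put

$$N=\{x\in L:\ x\mathbf 1=0\text{ and }xM_C\beta=0\text{ for all contexts }C\},\qquad V=L/N .$$

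The maps $\mu_a$ send $L^r$ into $L$. Their value lies in $N$ when one argument lies in $N$ and the others lie in $L$. They therefore induce multilinear maps $\hat\mu_a$ on $V$.

A stochastic matrix $X$ is *compatible* if $LX\subseteq L$ and $NX\subseteq N$. Each $M_C$ is compatible, and compatibility is preserved by products and limits. A hat denotes the induced vector or map on $V$.

Let $P\subset V$ be the image of the set of stochastic vectors in $L$. It is a polytope that spans $V$ and lies in the hyperplane $x\mathbf 1=1$. Moreover, $\hat\mu_a(P^r)\subseteq P$. Let $\mathcal K$ be the set of linear maps $T$ of $V$ with $PT\subseteq P$. It contains $\hat X$ for every compatible $X$.

Give $V$ the norm with unit ball $\operatorname{conv}(P\cup-P)$. The members of $\mathcal K$, the maps $\hat\mu_a$, and the functional $\beta$ then have norm at most $1$. Hence approximation errors at most add up under these operations. Both $P$ and $\mathcal K$ have $\eta$-nets of size polynomial in $1/\eta$.

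For $x,y\in P$ and $0<c<1$, write $x\ge cy$ if $x=cy+(1-c)z$ for some $z\in P$. For $S,T\in\mathcal K$, write $T\ge cS$ if $T=cS+(1-c)S'$ for some $S'\in\mathcal K$. Write $y\preceq x$, or $S\preceq T$, if the inequality holds for some $c$. Two properties will be used throughout.

- Inequalities can be chained, multiplied, and substituted into $\hat\mu_a$. The constants multiply.
- If $X,Y$ are compatible and $\operatorname{supp}Y\subseteq\operatorname{supp}X$, then $\hat Y\preceq\hat X$. Indeed, for small $c$ the matrix $(X-cY)/(1-c)$ is compatible. The same holds for stochastic vectors in $L$.

### C. Types

We regard supports as Boolean vectors and matrices. Let $e$ be an idempotent Boolean matrix without zero rows. A state $q$ is *recurrent* if $e(q,p)=1$ implies $e(p,q)=1$. Let $e^\sharp$ be $e$ with the columns of the nonrecurrent states set to zero.

If a stochastic matrix $X$ has support $e$, its recurrent classes are aperiodic. Thus $X^\infty=\lim_jX^j$ exists, is idempotent, and has support $e^\sharp$.

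*Definition 3:* *Tree types* are pairs of Boolean vectors, and *context types* are pairs of Boolean matrices. They form the least families closed under the following rules, where all operations are Boolean and act on each component.

1) A symbol of rank $r\ge0$ applied to $r$ tree types gives a tree type.
2) A symbol of rank $r\ge1$ applied to a hole and $r-1$ tree types gives a context type.
3) The pair of identity matrices is a context type, and so is a product of context types.
4) A tree type multiplied by a context type is a tree type.
5) If $m=(e,B)$ is an idempotent context type, then $m^\sharp=(e^\sharp,B)$ is a context type.

The context types form a finite monoid $\mathcal M$. The second component of a type records the positive probabilities. The first records those that remain positive in a limit.

*Lemma 1:* For every $(u,B)\in\mathcal M$ there are $k$ and contexts $C_i$, with side trees in $\mathcal T_k$, such that every $M_{C_i}$ has support $B$ and $M_{C_i}$ converges to a matrix with support $u$. The analogous statement holds for tree types and trees in some $\mathcal T_k$.

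*Proof:* Use induction on the rules. For rules 1–4, apply the same operation to the sequences. For rule 5, suppose $M_{C_i}\to X$. The contexts $C_i^j$ have support $B$, and $\lim_j\lim_iM_{C_i}^j=X^\infty$. A diagonal sequence has the required properties. ∎

In particular $u\subseteq B$, and both are supports of compatible matrices. For each $m=(u,B)$, fix two such matrices and denote their induced maps by $X_m$ and $Y_m$. Similarly, fix points $x_\tau,y_\tau\in P$ for the two components of each tree type $\tau$.

For an idempotent $m=(e,B)$, call $q$ *looping* if $e(q,q)=1$. Two looping states $p,q$ are in the same class if $e(p,q)=e(q,p)=1$. Let $\operatorname{cl}(m)\in\{1,\dots,n\}$ be the number of classes.

*Lemma 2 (cf. [14]):* Let $m,m'\in\mathcal M$ be idempotent.

a) If $m\in\mathcal Mm'\mathcal M$, then $\operatorname{cl}(m)\le\operatorname{cl}(m')$.

b) If $m^\sharp\ne m$, then $\operatorname{cl}(m^\sharp)<\operatorname{cl}(m)$.

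*Proof:* Every edge of an idempotent Boolean matrix factors through a looping state, since it can be expanded into a path with a repeated state.

For a), write the first components as $e=ue'v$. The loop at an $e$-looping state $q$ then passes through an $e'$-looping state $r(q)$. If $r(p)$ and $r(q)$ are in the same $e'$-class, splicing the two loops gives $e(p,q)=e(q,p)=1$. Distinct $e$-classes thus give distinct $e'$-classes.

For b), some edge of $e$ ends in a nonrecurrent state. The looping state through which it factors is also nonrecurrent. The classes of $e^\sharp$ are exactly the recurrent classes of $e$, so one class is lost. ∎

## III. Encoding in Recursive Neural Networks

A recursive network with $D$ state neurons has a transition map $\Phi_a:([0,1]^D)^r\to[0,1]^D$ for each symbol of rank $r$, and a real output function. An *$\eta$-perturbed computation* assigns vectors $\mathbf X_v\in[0,1]^D$ to the vertices of a tree so that, at a vertex $v$ labeled $a$,

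$$\|\mathbf X_v-\Phi_a(\mathbf X_{\mathrm{ch}[v]})\|_\infty\le\eta .$$

*Definition 4:* A network is a *stable $\varepsilon$-encoding* on $U$ if there is $\eta>0$ such that every $\eta$-perturbed computation on every $t\in U$ gives a root output within $\varepsilon$ of $f(t)$. The automaton is *encodable* on $U$ if it has such an encoding for every $\varepsilon>0$.

No restriction is placed on $\Phi_a$, so our negative results cover every architecture of this form. The next proposition combines standard arguments [1], [2], [4], [7], [8].

*Proposition 1:* A stable $\varepsilon$-encoding on $U$ exists if and only if some DFRTA has error at most $\varepsilon$ on $U$. A DFRTA with $d$ states yields a high-order sigmoidal network with $d$ state neurons.

*Proof:* Given a network, round each transition to a finite $\eta$-net of $[0,1]^D$. This defines a DFRTA whose runs are $\eta$-perturbed computations.

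Conversely, let $\delta_a$ be the transitions of a DFRTA, and let $\sigma$ be the logistic function. Put

$$\Phi_a(\mathbf X^1,\dots,\mathbf X^r)_i=\sigma\Big(H\Big(\sum_{\delta_a(j_1,\dots,j_r)=i}\ \prod_{p=1}^r X^p_{j_p}-\frac12\Big)\Big).$$

Let $\rho$ be the largest rank and $\kappa=1/(4(\rho+d^\rho))$. Suppose that the children are within $\kappa$ of their one-hot codes. The product for the active transition is then at least $3/4$, and all other products sum to at most $1/4$. Choose $H$ with $\sigma(-H/4)\le\kappa/2$, and take $\eta=\kappa/2$. The parent is again within $\kappa$ of its code. Thresholding the root vector at $1/2$ and applying one linear neuron gives the output of the DFRTA. ∎

Thus encodability and approximability coincide.

## IV. Stability Analysis

### A. Tight Types

The following lemma handles cancellations. Its first part turns one identity into an identity for a whole semigroup. Its second part uses Doeblin's classical splitting of a transition into two parts.

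*Lemma 3:* Let $E,Y\in\mathcal K$ satisfy

$$E^2=E,\qquad E\preceq Y,\qquad Y^2\preceq Y,\qquad EYE=E .$$

Let $\mathcal D$ consist of the identity and all $S\in\mathcal K$ with $S\preceq Y$.

a) The set $\mathcal D$ is closed under products, and $ESE=E$ for all $S\in\mathcal D$.

b) Fix $0<c<1$, and call $T$ *admissible* if $T\preceq Y$ and $T\ge cE$. Every nonempty product $T$ of admissible maps satisfies $T\ge c^2E$. If $A$ and $A'$ are products of $j$ admissible maps each, then

$$\|ASA'-AA'\|\le4(1-c)^j\qquad(S\in\mathcal D).\tag{2}$$

*Proof:* If $S,S'\preceq Y$, then $SS'\preceq Y^2\preceq Y$. This proves closure.

Let $Y=\gamma S+(1-\gamma)S'$ with $0<\gamma<1$ and $S'\in\mathcal K$. For an extreme point $\pi$ of the polytope $PE$, we have $\pi=\pi E$, and hence

$$\pi=\pi YE=\gamma\,\pi SE+(1-\gamma)\,\pi S'E .$$

Both $\pi SE$ and $\pi S'E$ lie in $PE$. Extremality gives $\pi SE=\pi$. The extreme points span the range of $E$, so $ESE=E$.

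For b), a product of at least two admissible maps has the form $TST'$ with $T,T'$ admissible and $S\in\mathcal D$. It satisfies $TST'\ge c^2ESE=c^2E$. The case of one factor is immediate.

To prove (2), write each factor as $T=cE+(1-c)T^\circ$. Since $T^\circ\preceq T$, we have $T^\circ\in\mathcal D$. Expanding the product gives

$$A=(1-\theta)A_0+\theta A_1,\qquad\theta=(1-c)^j .$$

Here $A_1\in\mathcal K$, and $A_0$ is a convex combination of maps $S_1ES_2$ with $S_1,S_2\in\mathcal D$. Expand $A'$ in the same way. Part a) gives $A_0SA_0'=A_0A_0'$. The remaining terms have total weight at most $2\theta$, and two members of $\mathcal K$ are at distance at most $2$. ∎

*Definition 5:* An idempotent type $m\in\mathcal M$ is *tight* if

$$X_m^\infty\,Y_m\,X_m^\infty=X_m^\infty .\tag{3}$$

If (3) holds, then $E=X_m^\infty$ and $Y=Y_m$ satisfy the hypotheses of Lemma 3. The required inequalities follow by comparing supports.

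Tightness does not depend on the compatible matrices chosen. Indeed, suppose (3) holds for $E,Y$, and let $E',Y'$ come from another choice. Comparing supports shows that $E'$ is admissible for some $c$ and that $Y'\in\mathcal D$. Apply (2) with $A=A'=(E')^j=E'$ and $S=Y'$. Letting $j\to\infty$ gives $E'Y'E'=E'$.

### B. Necessity of Tightness

*Lemma 4:* If $f$ is approximable on every $\mathcal T_k$, then every idempotent type is tight.

*Proof:* Let $m=(e,B)$ be idempotent. Take contexts $C_i$ from Lemma 1, with $M_{C_i}\to X$. Put $T_i=\hat M_{C_i}$ and $E=\hat X^\infty$. Since $B$ is idempotent, each $T_i^\infty$ exists.

Finitely many vectors $\hat x_t$ span $V$. Its dual is spanned by $\mathbf 1$ and finitely many functionals $M_D\beta$, where $D$ is a context. With $t$ and $D$ ranging over these finite sets, there is therefore a constant $K$ such that

$$\|\hat M_C-\hat M_{C'}\|\le K\max_{t,D}\big|f(D[C[t]])-f(D[C'[t]])\big|$$

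for all contexts $C,C'$.

All the trees $D[C_i^j[t]]$ lie in one class $\mathcal T_k$. Take a DFRTA with $d$ states and error at most $\varepsilon$ on that class. By (1),

$$\|T_i^j-T_i^{j+h\,d!}\|\le2K\varepsilon\qquad(j\ge d,\ h\ge0).$$

Letting $h\to\infty$ gives $\|T_i^j-T_i^\infty\|\le2K\varepsilon$ for all $i$ and all $j\ge d$. Now let $i\to\infty$ and then $j\to\infty$. We obtain $\limsup_i\|E-T_i^\infty\|\le2K\varepsilon$. As $\varepsilon$ is arbitrary, $T_i^\infty\to E$.

Let $Y$ be compatible with support $B$. Each row of $M_{C_i}^\infty$ is a mixture of stationary distributions on the recurrent classes of $B$. The matrix $Y$ keeps the mass of each class inside that class, and $M_{C_i}^\infty$ then restores its stationary distribution. Hence

$$M_{C_i}^\infty YM_{C_i}^\infty=M_{C_i}^\infty .$$

Passing to $V$ and taking the limit gives $E\hat YE=E$. ∎

### C. Evaluating Long Products

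In this subsection, assume that every idempotent type is tight, and fix $0<c_0<1$.

A *marked sequence* is a nonempty sequence $(m_1,T_1),\dots,(m_\ell,T_\ell)$ in $\mathcal M\times\mathcal K$ such that

$$T_i\ge c_0X_{m_i},\qquad T_i\preceq Y_{m_i}.$$

Its *trace* is the string $m_1\dots m_\ell$ over the alphabet $\mathcal M$. Its *product* is $T_1\cdots T_\ell$.

Let $R$ be a set of traces. An *$\varepsilon$-evaluator* for $R$, with input accuracy $\delta$, is a deterministic finite-state machine that reads pairs $(m_i,\tilde T_i)$. Here $\tilde T_i\in\mathcal K$ is any map within $\delta$ of $T_i$. Whenever the trace lies in $R$, the machine must output a member of $\mathcal K$ within $\varepsilon$ of the product.

*Definition 6:* A regular language $R\subseteq\mathcal M^+$ is *good of type $m$* if both of the following hold.

1) For some $c>0$, the product $T$ of every marked sequence with trace in $R$ satisfies $T\ge cX_m$ and $T\preceq Y_m$.
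2) For some constant $C$ and all $0<\varepsilon<1/2$, there is an $\varepsilon$-evaluator for $R$ whose number of states and inverse input accuracy are at most $\varepsilon^{-C}$.

*Lemma 5:* The language $\{m\}$ is good of type $m$. A finite union of good languages of one type is good of that type. If $R,R'$ are good of types $m,m'$, then $RR'$ is good of type $mm'$. If $m$ is idempotent, then $R^+$ is good of type $m^\sharp$.

*Proof:* For $\{m\}$, round the input to a net. For a union, run the evaluators in parallel and use recognizers of the languages to select an output.

Consider $RR'$. Property 1 follows by multiplying inequalities and comparing supports. For property 2, run a fixed recognizer and an $\varepsilon/2$-evaluator for $R$. Whenever the prefix read lies in $R$, open a *thread*. The thread stores the current output, and runs a fixed recognizer and an $\varepsilon/2$-evaluator for $R'$ on the rest of the input.

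Among threads whose recognizers are in the same state, keep only one, by a fixed rule. The number of threads is then bounded independently of $\varepsilon$, so the number of states is polynomial in $1/\varepsilon$. As in the subset construction, every trace in $RR'$ leaves an accepting thread. That thread describes a valid factorization, and the product of its two outputs has error at most $\varepsilon$.

Now consider $R^+$, and put $E=X_m^\infty$. Comparing supports gives $X_{m^\sharp}\preceq E\preceq X_m$. The products of marked sequences with trace in $R$ are therefore admissible in the sense of Lemma 3, with a common constant $c$. That lemma gives property 1 for the type $m^\sharp$.

For property 2, set

$$j=\lceil c^{-1}\ln(8/\varepsilon)\rceil,\qquad\eta=\varepsilon/(12j).$$

A thread now represents some completed factors in $R$, followed by a current factor. It runs the recognizer and an $\eta$-evaluator on the current factor. Whenever that recognizer accepts, the thread also spawns a copy that completes the factor and starts another. Again, keep one thread per recognizer state.

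Divide the completed factors into consecutive groups of $j$. A thread stores approximations to at most three products: that of the first full group, that of the latest full group if it is different, and that of the unfinished group. It also stores the size of the unfinished group. After each multiplication, it rounds to an $\eta$-net. Each stored product then has error at most $2j\eta$.

At the end, select an accepting thread, complete its current factor, and multiply the stored maps. By (2), omitting the intermediate groups costs at most $4(1-c)^j$. The total error is at most

$$6j\eta+4(1-c)^j\le\varepsilon .$$

The number of states and the inverse input accuracy are polynomial in $1/\varepsilon$. ∎

We use Simon's factorization theorem [15] in the following form. For every morphism from $\Gamma^+$ to a finite semigroup, with $\Gamma$ finite, there is a computable $h$ such that every string has a factorization tree of height at most $h$. The leaves are the letters. Each inner vertex either has two children, or has children that all have the same idempotent image.

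*Lemma 6:* Finitely many good languages cover $\mathcal M^+$.

*Proof:* Let $I_j$ be the ideal of $\mathcal M$ generated by the idempotents $m$ with $\operatorname{cl}(m)\le j$. Then $I_n=\mathcal M$, since the identity has $n$ classes, and $I_0=\emptyset$.

For $j=n,\dots,0$, we construct finite families $\mathcal A_j$ and $\mathcal B_j$ of good languages with two properties. The types of the members of $\mathcal A_j$ lie in $I_j$. Every trace is a concatenation of zero or more strings from members of $\mathcal A_j$, followed by at most one string from a member of $\mathcal B_j$. The case $j=0$ proves the lemma. To begin, let $\mathcal A_n$ consist of the languages $\{m\}$, and let $\mathcal B_n=\emptyset$.

Given $\mathcal A_j$, regard it as an alphabet, and let $\varphi$ map each string over it to the product of its types. Such a string also denotes a set of traces, namely the concatenation of its letters. Call the string *clean* if no nonempty factor has as its image an idempotent $m$ with $m^\sharp\ne m$.

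Define languages by starting from the members of $\mathcal A_j$ and applying $h$ rounds of the operations of Lemma 5, where $h$ is Simon's bound for $\varphi$. Allow iteration only for idempotent types with $m^\sharp=m$. Let $G_m$ be the union of the resulting languages of type $m$. It is good. By Simon's theorem, it contains all traces denoted by clean strings with image $m$.

Cut a string over $\mathcal A_j$ by repeatedly removing its shortest prefix that is not clean. A clean remainder is left, possibly empty. Each removed block has the form $yzR$, where $R\in\mathcal A_j$, the strings $y,z$ are clean, and $m=\varphi(zR)$ is idempotent with $m^\sharp\neq m$. Its traces belong to

$$G_{\varphi(y)}\big(G_{\varphi(z)}R\big)^+,\tag{4}$$

with the factors for empty $y$ or $z$ omitted. This language is good of type $\varphi(y)m^\sharp$.

Since $m\in I_j$, Lemma 2 gives $\operatorname{cl}(m^\sharp)<\operatorname{cl}(m)\le j$. The type of (4) thus lies in $I_{j-1}$. Let $\mathcal A_{j-1}$ consist of the finitely many languages (4). Let $\mathcal B_{j-1}$ consist of all $G_m$, $R$, and $G_mR$ with $m\in\mathcal M$ and $R\in\mathcal B_j$. These families have the required properties. ∎

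### D. The Characterization

*Theorem 1:* For a sum–product automaton with real grades, the following are equivalent.

a) The automaton is encodable on $\mathcal T_k$ for every $k$.

b) Every idempotent context type is tight.

c) For every $k$ there is $C$ such that, for $0<\varepsilon<1/2$, the automaton has a stable high-order sigmoidal $\varepsilon$-encoding on $\mathcal T_k$ with at most $\varepsilon^{-C}$ state neurons.

For a string automaton, these conditions are equivalent to encodability on all strings.

*Proof:* Clearly c) implies a). Proposition 1 and Lemma 4 show that a) implies b). Assuming b), we prove two claims by induction on $k$, starting with $\mathcal T_{-1}=\emptyset$.

1) There are $c_k>0$ and a DFRTA that assigns to each $t\in\mathcal T_k$ a tree type $\tau$ with

$$\hat x_t\ge c_kx_\tau,\qquad\hat x_t\preceq y_\tau .\tag{5}$$

2) For each $\varepsilon$, a DFRTA with polynomially many states in $1/\varepsilon$ outputs a point of $P$ within $\varepsilon$ of $\hat x_t$, for all $t\in\mathcal T_k$.

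Let $t$ have Strahler number exactly $k$. Its vertices of number $k$ form a path ending at the root, which we call the spine. A DFRTA can compute Strahler numbers up to $k$, so it knows at each spine vertex which child, if any, continues the spine.

The children of the lowest spine vertex lie in $\mathcal T_{k-1}$. Apply its symbol to their types and to their approximate vectors. This gives a type $\tau_0$ satisfying (5) with a suitable constant, and an approximate vector for that vertex.

Each higher spine vertex defines a context with side trees in $\mathcal T_{k-1}$. Let $T_i$ be its induced map, and let $m_i$ be the context type obtained from the types of its side trees. By multilinearity, (5), and comparison of supports, the pairs $(m_i,T_i)$ form a marked sequence. The constant $c_0$ depends only on $k$ and the automaton. Approximating each side vector within $\delta/\rho$, where $\rho$ is the largest rank, determines $T_i$ within $\delta$.

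Along the spine, run the recognizers and evaluators of the finitely many languages of Lemma 6. Select the first language that contains the trace, and let $m$ be its type. The type $\tau_0m$ satisfies (5) for $t$, with a constant independent of $t$. Multiplying the initial approximate vector by the evaluator's output approximates $\hat x_t$. If the spine has one vertex, use $\tau_0$ and the initial vector.

All sizes and inverse accuracies are compositions of polynomials, so both claims follow. Applying $\beta$ and then Proposition 1 proves c). The last assertion holds because all strings lie in $\mathcal T_0$. ∎

The first example of Section I has degrees dense in $[0,1]$. An approximating DFRTA for it needs at least $1/(2\varepsilon)$ states. Polynomial growth of the deterministic automata is therefore unavoidable in general.

### E. Deciding the Condition

*Theorem 2:* For automata given by tables of rational grades, the conditions of Theorem 1 are decidable in exponential time. For string automata, encodability is PSPACE-complete.

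*Proof:* Bases of $L$ and $N$ are obtained by the usual saturation of subspaces, which takes at most $n$ rounds for each. Their entries have at most exponential length, and polynomial length for strings.

Compatibility is a system of linear constraints. Given a type, linear programming finds compatible matrices with its two supports: forbid entries outside the desired support, maximize each remaining entry, and average the solutions. The limit $X^\infty$ is found by solving linear equations. Since tightness is independent of the matrices chosen, these data suffice to test (3). There are at most $4^n+4^{n^2}$ types, and they can be generated by saturation. This gives the exponential bound.

For strings, the test of one type takes polynomial time. Every context type is the value of an expression built from the letters by products and $\sharp$. Delete all applications of $\sharp$ that have no effect. If an application to $m'$ is nested inside an application to $m$, Lemma 2 gives

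$$\operatorname{cl}(m)\le\operatorname{cl}(m'^\sharp)<\operatorname{cl}(m').$$

The nesting depth is thus at most $n$. A nondeterministic procedure can generate any type while storing one partial product per level. It can therefore find a type that is not tight in polynomial space. By Savitch's theorem, the problem is in PSPACE.

For hardness, we use the PSPACE-complete problem of deciding whether deterministic string automata $D_1,\dots,D_h$ accept a common string [19]. Take their disjoint union, add states $s,s',\bot$, and add letters $a,b,c$. Start in $s$, which is the only state of nonzero final grade, equal to $1$. The transitions are as follows.

- On $a$, the state $s$ moves to $s$ or $s'$ with grade $1/2$ each, and $s'$ stays fixed.
- On $b$, the state $s'$ moves uniformly to the initial states of the $D_i$.
- The original letters act on the states of the $D_i$ as before.
- On $c$, the accepting states of the $D_i$ move to $s$.
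- All other transitions lead to $\bot$.

Let $p(u)$ be the fraction of the $D_i$ that accept $u$. Then

$$f(a^{k_1}bu_1c\cdots a^{k_j}bu_jc\,a^k)=2^{-k}\prod_{i=1}^j(1-2^{-k_i})\,p(u_i),$$

and all strings not of this form have degree $0$.

If there is no common string, then $p(u)\le1-1/h$. Strings with many blocks have negligible degree. For a bounded number of blocks, each factor can be approximated by running the $D_i$ and counting $a$'s up to a bound. Thus $f$ is approximable.

If $u$ is a common string, then $f((a^kbuc)^j)=(1-2^{-k})^j$. By (1), an automaton with $d$ states gives equal outputs for $j=d$ and $j=d+i\,d!$. Taking first $k$ and then $i$ large makes the two degrees arbitrarily close to $1$ and $0$. Thus $f$ is not approximable. ∎

A string automaton is *leaktight* [14] if no idempotent type $(e,B)$ has $B(p,q)=1$ with $p,q$ in different recurrent classes of $e$.

*Corollary 1:* Every leaktight string automaton is encodable. If $L=\mathbb R^n$ and $N=0$, the converse also holds.

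*Proof:* Let $X,Y$ have supports $e,B$. Suppose that there is no such pair $p,q$. Since $Be^\sharp\subseteq B$, the matrix $YX^\infty$ returns the mass of each recurrent class of $e$ to that class. Hence $X^\infty YX^\infty=X^\infty$. If there is such a pair, the two matrices differ at $(p,q)$. Now apply Theorem 1. ∎

*Corollary 2:* For an encodable string automaton with rational grades, $\sup f$ is computable to any accuracy, and it is decidable whether $\sup f=1$.

*Proof:* All constants, nets, and automata in the proof of Theorem 1 are computable from the rational grades. The largest reachable output of an approximating automaton then approximates $\sup f$.

We claim that $\sup f=1$ exactly when $x_\tau\beta=1$ for some tree type $\tau$. The equation $x_\tau\beta=1$ depends only on the first component of $\tau$, so sufficiency follows from Lemma 1. Conversely, (5) with $k=0$ gives $1-f(t)\ge c\,(1-x_\tau\beta)$ for a fixed $c>0$, and there are finitely many types. ∎

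## V. Trees With Unbounded Branching

Theorem 1 provides a separate network for each bound on the Strahler number. We now show that it is undecidable whether this bound can be dispensed with. The construction combines the squaring device used for probabilistic automata [20] with majority amplification [21].

We reduce from the infinite Post correspondence problem. An instance consists of finitely many pairs $(h(i),g(i))$ of nonempty strings over two letters. A solution is an infinite sequence $i_1i_2\dots$ with $h(i_1)h(i_2)\cdots=g(i_1)g(i_2)\cdots$. The existence of a solution is undecidable [22].

Use the decimal digits $2$ and $4$ as the two letters. For a finite sequence $w=i_1\dots i_\ell$, put

$$H(w)=0.h(i_1)\cdots h(i_\ell)000\dots,\qquad G(w)=0.g(i_1)\cdots g(i_\ell)666\dots,$$

and let $s(w)=(H(w)-G(w))^2$.

*Lemma 7:* We have $0<s(w)\le1$ for every $w$. Moreover, $\inf_ws(w)=0$ if and only if the instance has a solution.

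*Proof:* The two expansions differ, because their tails do. All digits lie in $\{0,2,4,6\}$. If the first difference is at position $k$, then

$$10^{-k}<|H(w)-G(w)|\le10^{1-k}.$$

A tail digit never matches a digit of the other expansion. Thus the infimum is zero exactly when $h(w)$ and $g(w)$ can have arbitrarily long common prefixes. The prefixes of a solution have this property. Conversely, sequences with this property have unbounded length, and a subsequence converges letter by letter to a solution. ∎

Represent $w$ by the unary tree $i_1(i_2(\cdots i_\ell(\text{leaf})))$. Prefixing an index transforms $H$ by an affine self-map of $[0,1]$. Hence $H(w)$ is the mean of a bit updated by two-state stochastic rules. The same is true of $G(w)$.

The automaton has four groups of states.

1) Sixteen states hold independent bits $h_1,h_2,g_1,g_2$, the first two with mean $H(w)$ and the last two with mean $G(w)$.

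2) Two states hold a sign $\pm1$. A unary symbol $o$ maps the four bits to a random sign of mean $(h_1-g_1)(h_2-g_2)$. The sign at $o(w)$ therefore has mean $s(w)$.

3) Three states hold a sum in $\{-2,0,2\}$. A binary symbol maps two signs to their sum. It maps a sum and a sign to the sign of their total.

4) One sink receives all other transitions.

The final grade is $1$ on the sign $+1$ and $0$ elsewhere.

Call a tree a *formula* if its state is a sign. Formulas are recognized by a DFRTA, and they are exactly the ternary majority formulas with inputs $o(w)$. A formula whose sign has mean $s$ has degree $(1+s)/2$. All other trees have degree $0$. A majority gate transforms means by

$$F(s_1,s_2,s_3)=\tfrac12(s_1+s_2+s_3-s_1s_2s_3).$$

On $[0,1]^3$, each partial derivative of $F$ lies in $[0,1/2]$, and $\min_is_i\le F\le1$.

*Theorem 3:* Encodability on all trees is undecidable for sum–product automata with rational grades, 22 states, and one binary symbol, all other symbols having rank at most one. This remains so for automata that satisfy the conditions of Theorem 1. More precisely, the automaton above satisfies those conditions. It is encodable on all trees if the instance has no solution, and otherwise it has no stable encoding with error below $1/4$.

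*Proof:* The *level* of a subformula is the number of majority gates above it. Suppose two formulas agree on all vertices of depth at most $3j$. They then have the same gates at levels below $j$. Corresponding inputs at those levels are equal or share their first $j$ indices, so their means differ by at most $4\cdot10^{-j}$.

A DFRTA can remember the top $3j$ layers of a tree and whether it is a formula. To prove approximability on a class, it therefore suffices to show that the root means of two such formulas in the class differ by a quantity tending to zero with $j$.

*Bounded Strahler number.* At each binary vertex, distinguish a child of largest Strahler number. A step to the other child strictly decreases the number. In a tree of $\mathcal T_k$, the path to a subformula of level $i$ has at most $2i$ steps, of which at most $k$ are of the latter kind. There are thus at most $(2i+1)^k$ subformulas of level $i$. Each influences the root with Lipschitz constant at most $2^{-i}$. The two root means differ by at most

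$$(2j+1)^k2^{-j}+4\cdot10^{-j}\sum_{i\ge0}(2i+1)^k2^{-i},$$

which tends to zero. Condition a) of Theorem 1 follows.

*No solution.* By Lemma 7, all input means lie in $[s_0,1]$ for some $s_0>0$. So do the means of all formulas. On $[s_0,1]^3$,

$$\sum_{i=1}^3\frac{\partial\log F}{\partial\log s_i}=1-\frac{s_1s_2s_3}{F}\le1-s_0^3,$$

and each summand is nonnegative. In logarithmic coordinates, every gate is therefore a contraction in the maximum norm. The logarithms of the two root means differ by at most

$$\max\big\{(1-s_0^3)^j\log(1/s_0),\ 4\cdot10^{-j}/s_0\big\}.$$

This tends to zero, uniformly over all formulas. The automaton is encodable on all trees.

*A solution exists.* Let $t_{w,j}$ be the complete majority formula with $j$ levels of gates and all inputs equal to $o(w)$. Its mean is $\psi^j(s(w))$, where $\psi(s)=(3s-s^3)/2$. We have $\psi(0)=0$, while $\psi^j(s)\to1$ for every $s\in(0,1]$.

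In a DFRTA with $d$ states, the state of $t_{w,j+1}$ is a fixed function of the state of $t_{w,j}$. By (1), the trees $t_{w,d}$ and $t_{w,d+i\,d!}$ receive the same output. By Lemma 7, we can choose $w$ so that the first degree is arbitrarily close to $1/2$. We can then choose $i$ so that the second is arbitrarily close to $1$. The error is at least $1/4$, and Proposition 1 transfers this bound to networks. ∎

## VI. Conclusion

For normalized sum–product rules on strings, stable encodability is determined by the finitely many identities (3). Either some positive accuracy is unattainable by every noise-tolerant network, or every accuracy is attainable with polynomially many neurons. For rational grades, deciding which case holds is PSPACE-complete.

The same identities govern trees of bounded Strahler number. On unrestricted trees, branching can amplify arbitrarily small differences between degrees, and encodability becomes undecidable. The passage from strings to trees, which preserves encodability for max–min rules [1], thus changes the nature of the problem for sum–product rules.

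Our results do not cover grades whose sums exceed one, because the invariant polytope is then no longer guaranteed. We have also not optimized the exponent in Theorem 1, nor determined whether the exponential time bound for trees is optimal.
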